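# Product Constraints and Strong Second-Order Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Echagüe and Schuverdt (J. Optim. Theory Appl. 146:255–266, 2010) proved that the constant-rank condition is a strong second-order constraint qualification. They observed that a complementarity constraint, which violates this condition, still satisfies a weak one. We ask when constraints $g_i(x)g_j(x)=0$ yield the strong second-order necessary condition for every objective, with one multiplier and on the whole convex critical cone. If all the factors are constrained to be nonnegative and satisfy a constant-rank condition together with the equality constraints, this happens exactly when Guignard's condition holds. If factors of free sign are allowed, and the gradients of the equality constraints and the active factors are linearly independent, it happens exactly when an associated graph avoids two configurations. The second result rests on a matrix completion theorem that contains the positive semidefinite and the copositive completion theorems.

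**Keywords** Nonlinear programming · Constraint qualifications · Complementarity constraints · Matrix completion

## 1 Introduction

This paper deals with nonlinear programming problems in which some equality constraints are products:

$$\min f(x),\quad \text{s.t.}\quad h(x)=0,\quad g_i(x)\ge 0\ \ (i\in N),\quad g_i(x)g_j(x)=0\ \ (\{i,j\}\in E). \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable, $N\subset\{1,\dots,p\}$, and $E$ is a set of pairs of distinct indices, which may overlap. We call the functions $g_i$ *factors*. An index is *signed* if it belongs to $N$ and *free* otherwise.

An ordinary inequality is a signed factor that occurs in no pair. Two signed factors form a complementarity constraint, and two free factors form a switching constraint. Mixed pairs arise in reformulations of cardinality constraints [2].

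We treat (1) as an ordinary nonlinear program, with Lagrangian

$$l(x,\lambda,\mu,\nu)=f(x)+\lambda^Th(x)-\sum_{i\in N}\mu_ig_i(x)+\sum_{\{i,j\}\in E}\nu_{ij}\,g_i(x)g_j(x).$$

A Karush/Kuhn-Tucker (KKT) multiplier at a feasible point $x^*$ is a vector $(\lambda,\mu,\nu)$ such that

$$\nabla_xl(x^*,\lambda,\mu,\nu)=0,\qquad \mu_i\ge0,\quad \mu_ig_i(x^*)=0\quad(i\in N). \tag{2}$$

Let $L$ be the linearized cone of (1) at $x^*$, and let $C=\{d\in L:\nabla f(x^*)^Td=0\}$ be the critical cone. The multiplier satisfies the *strong second-order necessary condition* (SSONC) if

$$d^T\nabla^2_{xx}l(x^*,\lambda,\mu,\nu)\,d\ge0\quad\text{for all } d\in C. \tag{3}$$

The *weak* condition (WSONC) asks for this inequality only on the subspace orthogonal to the gradients of all equality and active inequality constraints. Following [1], a strong (weak) second-order constraint qualification is a condition on the constraints which ensures that a minimizer of any objective has a KKT multiplier satisfying SSONC (WSONC).

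Guignard's condition [3] is the weakest first-order constraint qualification [4]. In general it gives no second-order condition of this kind, since even the Mangasarian-Fromovitz condition does not [5]. Janin's constant-rank constraint qualification (CRCQ) [6] gives SSONC for every multiplier [1, Theorem 3.1]. This theorem has been extended to the relaxed constant-rank condition [7] and to still weaker conditions; see [8] for recent results.

All these conditions provide a feasible arc along each direction of $L$. They therefore fail at the origin of

$$\min f(x,y,z),\quad\text{s.t.}\quad x\ge0,\quad y\ge 0,\quad xy=0. \tag{4}$$

Nevertheless, Remark 3.3 of [1] points out that this origin satisfies a *weak* second-order constraint qualification, namely Guignard's condition together with the weak constant-rank condition. This suggests our question: **which product constraints satisfy a strong second-order constraint qualification?**

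The second-order necessary conditions designed for complementarity and switching constraints [9–12] impose the curvature inequality only along directions that satisfy the linearized product constraints. Those directions form a nonconvex cone. Condition (3) also concerns the other directions of $C$, which are not tangent to the feasible set. We prove the following.

- If all factors are signed, Guignard's condition turns the inequality on the nonconvex cone into SSONC (Theorem 3.1). If the factors also have constant rank, Guignard's condition is necessary and sufficient for SSONC to hold for all objectives (Theorem 3.2).
- If free factors are allowed and the gradients of $h$ and of the active factors are linearly independent, Guignard's condition always holds, but SSONC may fail. We determine exactly when, in terms of $N$ and the pairs in $E$ (Theorem 3.4).

Under linear independence, the question becomes one of matrix completion. Two cases of it are classical. Positive semidefinite completion is always possible exactly for chordal graphs [13], and copositive completion with a prescribed diagonal is always possible [14]. In particular, the linearly independent case of Theorem 3.2 follows by combining [9] and [14]; see also [15] for related penalty results. What Theorem 3.2 adds is the treatment of dependent gradients. Theorem 3.3 solves the completion problem for any mixture of signed and free variables, which to our knowledge has not been done before.

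Section 2 contains the definitions. In Sect. 3 we first treat signed factors and then allow free ones. Section 4 presents the conclusions.

## 2 Definitions

Fix a point $x^*$ of the feasible set $\Omega$ of (1), and write $a_i=\nabla g_i(x^*)$. Define

$$A=\{i:g_i(x^*)=0\},\qquad E_0=\{\{i,j\}\in E: i,j\in A\},$$

$$A_1=\{i\in A:\{i,j\}\in E\text{ for some }j\notin A\}.$$

The pairs of $E_0$ are called *biactive*. Every other pair of $E$ has a member in $A_1$. The linearized cone is

$$L=\{d:\ \nabla h(x^*)^Td=0;\ \ a_i^Td=0\ (i\in A_1);\ \ a_i^Td\ge0\ (i\in A\cap N)\}.$$

For $d\in L$, (2) gives $\nabla f(x^*)^Td=\sum_{i\in N}\mu_ia_i^Td$. Hence, for any KKT multiplier,

$$C=\{d\in L:\ a_i^Td=0\text{ whenever }\mu_i>0\}. \tag{5}$$

At $x^*$, a biactive product has zero gradient and Hessian $a_ia_j^T+a_ja_i^T$. Its multiplier $\nu_{ij}$ can therefore be changed at will without affecting (2).

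A direction $d\in L$ is *complementary* if $(a_i^Td)(a_j^Td)=0$ for all $\{i,j\}\in E_0$. These directions form a finite union $L_0$ of polyhedral cones. A first-order expansion of the factors shows that the tangent cone $\mathcal T$ of $\Omega$ at $x^*$ satisfies $\mathcal T\subset L_0\subset L$. Guignard's condition is the equality of polar cones $\mathcal T^\circ=L^\circ$.

**Definition 2.1** The point $x^*$ has the *strong second-order property* if, for every twice continuously differentiable $f$ for which $x^*$ is a local minimizer of (1), some KKT multiplier satisfies SSONC.

The strong second-order constraint qualifications are thus the conditions that imply this property.

**Definition 2.2** For $d\in L$, let $J(d)=\{i\in A:a_i^Td=0\}$. The *factors have constant rank* at $x^*$ if, for each $d\in L$, the family

$$\{\nabla h_k(x)\}_{k=1}^m\cup\{\nabla g_i(x)\}_{i\in J(d)}$$

has constant rank for $x$ near $x^*$.

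This holds if the functions $h_k,g_i$ satisfy Janin's condition or its relaxed version, and in particular if they are affine. Nothing is assumed about the gradients of the products.

The remaining definitions concern a simple graph $\Gamma$ on a finite set $W$, each of whose vertices is marked as signed or free. A *clique* is a set of pairwise adjacent vertices. Let

$$K_W=\{y\in\mathbb R^W:y_i\ge0\text{ for every signed }i\}.$$

We identify a quadratic form with its symmetric matrix, so that $Q(y)=y^TQy$.

**Definition 2.3** A form $Q$ on $\mathbb R^W$ is *$\Gamma$-nonnegative* if $Q(y)\ge0$ for every $y\in K_W$ whose support is a clique. A *completion* of $Q$ is a form that is nonnegative on $K_W$ and has the same entries as $Q$ on the diagonal and on the edges of $\Gamma$. The graph is *completable* if every $\Gamma$-nonnegative form has a completion.

**Definition 2.4** An *obstruction* in $\Gamma$ is one of the following.

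(I) A cycle $v,u_1,\dots,u_k$, with $k\ge3$ and $v$ free, that has no chords, except that the chord $u_1u_k$ is allowed when $u_1$ and $u_k$ are both signed.

(II) A free vertex $v$ and a set $U$ of signed vertices such that $v$ has exactly one neighbor in $U$, and the subgraph induced by $U$ is connected and contains an odd cycle of length at least five. This cycle may have chords.

If $\Gamma$ has no obstruction, neither does any induced subgraph. A free vertex adjacent to all the other vertices belongs to no obstruction.

## 3 Main Results

We begin with two auxiliary propositions. The first is the arc argument of [1, Proposition 3.2 and Theorem 3.1], adapted to (1). For complementarity constraints, results like its part (iii) can be found in [9, 10].

**Proposition 3.1** *Assume that the factors have constant rank at $x^*$.*

(i) *$\mathcal T=L_0$.*

(ii) *If $x^*$ is a KKT point, there is a function $\sigma:C\to\mathbb R$ such that every KKT multiplier satisfies*

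$$d^T\nabla^2_{xx}l(x^*,\lambda,\mu,\nu)\,d=\sigma(d)+2\sum_{\{i,j\}\in E_0}\nu_{ij}(a_i^Td)(a_j^Td),\qquad d\in C. \tag{6}$$

(iii) *If $x^*$ is a KKT point and a local minimizer, then $\sigma\ge0$ on $C\cap L_0$.*

*Proof* Let $d\in L$. By the constant-rank theorem, the equations $h=0$ and $g_i=0$, $i\in J(d)$, define near $x^*$ a $C^2$ manifold whose tangent space at $x^*$ contains $d$. Choose a $C^2$ curve $\xi$ in this manifold with $\xi(0)=x^*$ and $\xi'(0)=d$.

For small $t\ge0$, the point $\xi(t)$ satisfies all the sign constraints, because $a_i^Td>0$ for $i\in (A\cap N)\setminus J(d)$. Since $A_1\subset J(d)$, all products outside $E_0$ vanish along $\xi$. If $d\in L_0$, each biactive pair also meets $J(d)$, so $\xi(t)\in\Omega$. This proves (i).

Now let $d\in C$, and set

$$\sigma(d)=(f\circ\xi)''(0). \tag{7}$$

By (5), $\mu_i>0$ implies $i\in J(d)$. Hence

$$l(\xi(t),\lambda,\mu,\nu)=f(\xi(t))+\sum_{\{i,j\}\in E_0}\nu_{ij}\,g_i(\xi(t))g_j(\xi(t)).$$

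Differentiating twice at $t=0$ and using (2) gives (6). If $d\in C\cap L_0$, the arc is feasible and $(f\circ\xi)'(0)=0$, which gives (iii). □

The second proposition extends the copositive completion theorem [14] from the orthant to finitely generated cones. Its proof uses the exchange argument of Motzkin and Straus [16].

**Proposition 3.2** *Let $K$ be the convex cone generated by $u_1,\dots,u_r$. Let $q$ be a quadratic form that is nonnegative on $K$ and vanishes at each $u_k$. Let $Q$ be a quadratic form that is nonnegative on $\{d\in K:q(d)=0\}$. Then $Q+\rho q\ge0$ on $K$ for every $\rho$ such that*

$$\rho\ge\frac{Q(u_k-u_l)}{q(u_k+u_l)}\quad\text{whenever } q(u_k+u_l)>0. \tag{8}$$

*Proof* Let $b$ be the symmetric bilinear form of $q$. Then $q(u_k\pm u_l)=\pm2b(u_k,u_l)$, and so $b(u_k,u_l)\ge0$. Among the minimizers of

$$\Phi(t)=(Q+\rho q)\Big(\sum_k t_ku_k\Big)$$

on the unit simplex, choose one, $t$, of smallest support.

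Suppose that $k,l$ belong to this support and $b(u_k,u_l)>0$. The coefficient of $s^2$ in $\Phi(t+s(e_k-e_l))$ is

$$Q(u_k-u_l)-\rho\, q(u_k+u_l)\le0.$$

This function of $s$ is therefore concave, and it attains its minimum on $[-t_k,t_l]$ at an endpoint. That endpoint gives a minimizer of smaller support, a contradiction.

Hence $b(u_k,u_l)=0$ for all $k,l$ in the support. It follows that $q(\sum_k t_ku_k)=0$, and thus $\Phi(t)\ge0$. Homogeneity completes the proof. □

Our first theorem needs no rank assumption.

**Theorem 3.1** *Suppose that all factors are signed and that Guignard's condition holds at $x^*$. Let $(\lambda,\mu,\nu)$ be a KKT multiplier for which the inequality in (3) holds on $C\cap L_0$. Then there is $\bar\rho\ge0$ such that SSONC holds for every multiplier obtained by increasing each $\nu_{ij}$, $\{i,j\}\in E_0$, by at least $\bar\rho$.*

*Proof* From $\mathcal T\subset L_0\subset L$ and $\mathcal T^\circ=L^\circ$, we get $L_0^\circ=L^\circ$. Since $L_0$ is a finite union of polyhedral cones, its convex hull is generated by finitely many vectors $u_k\in L_0$, and is closed. By the bipolar theorem, this hull is $L$.

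Since $\nabla f(x^*)^Tu_k\ge0$ for all $k$, the cone $C$ is generated by those $u_k$ for which $\nabla f(x^*)^Tu_k=0$. Define

$$q(d)=2\sum_{\{i,j\}\in E_0}(a_i^Td)(a_j^Td).$$

All factors are signed, so each term is nonnegative on $C$, and the zeros of $q$ in $C$ are the points of $C\cap L_0$.

Apply Proposition 3.2 with $K=C$ and $Q=\nabla^2_{xx}l(x^*,\lambda,\mu,\nu)$. It gives $\bar\rho\ge0$ with $Q+\bar\rho q\ge0$ on $C$. For any of the new multipliers, the Hessian form of the Lagrangian is at least $Q+\bar\rho q$ on $C$. □

With constant rank, the first-order and the strong second-order qualifications coincide.

**Theorem 3.2** *Suppose that all factors are signed and have constant rank at $x^*$. The following are equivalent:*

(a) *Guignard's condition holds at $x^*$.*

(b) *The convex cone $L$ is generated by complementary directions.*

(c) *$x^*$ has the strong second-order property.*

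*If they hold and $x^*$ is a local minimizer of (1), there is $\bar\rho$ such that every KKT multiplier with $\nu_{ij}\ge\bar\rho$ for all $\{i,j\}\in E_0$ satisfies SSONC.*

*Proof* By Proposition 3.1(i), (a) means that $L_0^\circ=L^\circ$. The bipolar argument in the previous proof shows that this is equivalent to (b).

Assume (a), and let $x^*$ be a local minimizer. There is a KKT multiplier, and we may set its biactive components to zero. By Proposition 3.1, its Hessian form equals $\sigma$ on $C$ and is nonnegative on $C\cap L_0$. Theorem 3.1 gives $\bar\rho$ with $\sigma+\bar\rho q\ge0$ on $C$. Formula (6) now proves the last assertion, and with it (c).

Assume (c), and let $w\in L_0^\circ$. For $x\in\Omega$ near $x^*$, put $J=\{i\in A:g_i(x)=0\}$. This set contains $A_1$ and meets every biactive pair. Hence the polyhedral cone

$$L_J=\{d\in L:a_i^Td=0,\ i\in J\}$$

is contained in $L_0$. By Taylor's formula, $x-x^*$ violates the linear constraints defining $L_J$ by $O(\|x-x^*\|^2)$. There are finitely many sets $J$, so Hoffman's error bound [17] gives a constant $c$, independent of $x$, with

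$$\operatorname{dist}(x-x^*,L_0)\le c\|x-x^*\|^2.$$

Consequently, $x^*$ is a local minimizer on $\Omega$ of

$$f(x)=-w^T(x-x^*)+c\|w\|\,\|x-x^*\|^2.$$

By (c), it is a KKT point, so $w\in L^\circ$. Thus $L_0^\circ=L^\circ$, which is (a). □

*Remark 3.1* For $E=\emptyset$, Theorem 3.2 recovers [1, Theorem 3.1]. It also shows that the origin of (4) has the strong second-order property. The lower bound on $\nu$ is needed: for $f=0$ in (4), SSONC fails whenever $\nu<0$.

The equivalence of (a) and (b) is elementary and is close to the first-order analyses in [18, 19]. When $L$ is pointed, (b) says that its extreme rays are complementary. As an example with dependent gradients, take the signed factors

$$g(x)=(x_1,\ x_2,\ x_3,\ x_1+x_2-x_3+x_1x_2),\qquad x\in\mathbb R^3,$$

and $E=\{\{1,2\},\{3,4\}\}$. Any three of the four gradients are independent at the origin, so the factors have constant rank. The extreme rays of $L$ are spanned by $(1,0,0)$, $(1,0,1)$, $(0,1,0)$ and $(0,1,1)$, all of which are complementary. The feasible set consists of four rays, yet at a minimizer with $\nabla f(0)=0$, SSONC holds on the whole three-dimensional cone $L$.

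*Remark 3.2* In [1, Theorem 3.2], the existence of a KKT multiplier can take the place of a first-order constraint qualification. This is not so here. Minimize $-x_1x_3$ subject to $x\ge0$, $x_1=x_2$ and $x_1x_2=0$. The factors are affine, and the origin is a minimizer and a KKT point. The cone $C$ consists of the vectors $(s,s,t)$ with $s,t\ge0$. On it, the Hessian form is $2\nu s^2-2st$, which takes negative values for every $\nu$.

The rank assumption in Theorem 3.2 cannot be dropped either, by the example in [5], in which $E=\emptyset$. However, it is used only to obtain the arcs $\xi$. It may therefore be replaced by the Reformulated-McCormick condition [8, Definition 2.1] for the system $h=0$, $g\ge0$.

We now allow free factors. Their products can change sign on $C$, so increasing the multipliers is no longer enough. We shall use the following theorem of Kogan and Berman [20]:

> Let $X$ be positive semidefinite and entrywise nonnegative. If the graph of its nonzero off-diagonal entries has no odd cycle of length at least five, then $X$ is a finite sum of matrices $zz^T$ with $z\ge0$.

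The next proposition is a dual form of this theorem; compare [21].

**Proposition 3.3** *Let $\Gamma$ have only signed vertices and no odd cycle of length at least five. If $R$ is $\Gamma$-nonnegative, there is a positive semidefinite matrix $P$ with $P_{ii}=R_{ii}$ for every vertex $i$ and $P_{ij}\le R_{ij}$ for every edge $ij$.*

*Proof* Let $\pi$ set to zero the entries of a symmetric matrix that are neither on the diagonal nor on an edge. In the range of $\pi$, consider the convex cone $\mathcal K$ of the matrices $\pi(P)+Z$, where $P$ is positive semidefinite and $Z$ is entrywise nonnegative with zero diagonal.

This cone is closed. Indeed, along a convergent sequence the diagonals of the matrices $P$ are bounded, so the matrices $P$ and $Z$ are bounded.

An element $X$ of the dual cone is positive semidefinite, entrywise nonnegative and satisfies $\pi(X)=X$. By [20], $X=\sum_k z_kz_k^T$ with $z_k\ge0$. The zero entries of $X$ force the support of each $z_k$ to be a clique. Therefore

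$$\langle X,\pi(R)\rangle=\sum_kR(z_k)\ge0.$$

By separation, $\pi(R)\in\mathcal K$, which is the assertion. □

**Theorem 3.3** *A graph with signed and free vertices is completable if and only if it has no obstruction.*

*Proof* **Necessity.** We use the following observation. Let $Q'$ be a completion of $Q$, and let $r$ be its row at a free vertex $v$. Let $ij$ be an edge with $Q_{ii}=Q_{jj}=1$ and $Q_{ij}=-1$. Then $e_i+e_j$ minimizes $Q'$ on $K_W$. The partial derivative with respect to the free variable $y_v$ vanishes there, so

$$r_i+r_j=0. \tag{9}$$

In both constructions below, the entries that are not mentioned are zero.

Consider an obstruction of type (I), and put $\varepsilon=(-1)^k$. Give $Q$ unit diagonal on the cycle, and set

$$Q_{u_ju_{j+1}}=-1\quad(1\le j<k),\qquad Q_{vu_1}=1,\qquad Q_{vu_k}=\varepsilon.$$

If the chord $u_1u_k$ is present, also set $Q_{u_1u_k}=1$.

On each edge of the obstruction, $Q$ is a perfect square. Larger cliques occur in the obstruction only when the chord is present, in which case $u_1$ and $u_k$ are signed. One is $\{v,u_1,u_k\}$, where

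$$Q(y)=(y_v+y_{u_1}+\varepsilon y_{u_k})^2+2(1-\varepsilon)y_{u_1}y_{u_k}\ge0.$$

The only other one occurs for $k=3$. It is $\{u_1,u_2,u_3\}$, where $Q(y)=(y_{u_1}-y_{u_2}+y_{u_3})^2$. Thus $Q$ is $\Gamma$-nonnegative.

In a completion, $r_{u_1}=1$ and (9) would give $r_{u_k}=(-1)^{k-1}$. This contradicts $r_{u_k}=\varepsilon$.

Consider an obstruction of type (II), and let $t$ be the neighbor of $v$ in $U$. Let $H$ be the graph formed by the odd cycle and a shortest path in $U$ from $t$ to that cycle. The path may have length zero. Then $H$ is connected, has no triangle and is not bipartite. On the vertices of $H$, define

$$Q(y)=\Big(\sum_iy_i\Big)^2-4\sum_{ij\text{ an edge of }H}y_iy_j,$$

and set $Q_{vv}=Q_{vt}=1$.

The Motzkin–Straus inequality [16] for graphs without triangles says that the displayed form is nonnegative for $y\ge0$. A clique containing $v$ contains no vertex of $H$ other than $t$, and $Q$ is a perfect square on $\{v,t\}$. Thus $Q$ is $\Gamma$-nonnegative.

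In a completion, $r_t=1$ and (9) holds on every edge of $H$. The signs of $r$ would then give a bipartition of $H$, a contradiction.

**Sufficiency.** We use induction on the number of vertices. Let $\Gamma$ have no obstruction, and let $Q$ be $\Gamma$-nonnegative.

If there is no free vertex, apply Proposition 3.2 to the generators $e_i$, taking for $q(y)$ the sum of $y_iy_j$ over the nonadjacent pairs of distinct vertices. For large $\rho$, the form $Q+\rho q$ is a completion.

Otherwise, fix a free vertex $v$. If $Q_{vv}=0$, nonnegativity on the cliques $\{v,j\}$ forces $Q_{vj}=0$ for each neighbor $j$. We then complete $Q$ on $\Gamma-v$ by induction and add a zero row and column. So we may assume, after scaling, that $Q_{vv}=1$.

It suffices to find a linear form $r(y)=\sum_{j\ne v}r_jy_j$ such that

$$r_j=Q_{vj}\text{ for every neighbor $j$ of }v,\qquad Q-r^2\text{ is }(\Gamma-v)\text{-nonnegative}. \tag{10}$$

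Indeed, by induction $Q-r^2$ then has a completion $Q''$ on $\Gamma-v$, and $(y_v+r(y))^2+Q''(y)$ is a completion of $Q$.

The coefficients of $r$ at the neighbors of $v$ are prescribed. For $y\in K_W$ supported on a clique of neighbors of $v$, we have

$$Q(y)-r(y)^2=\min_{s\in\mathbb R}Q(y+se_v)\ge0. \tag{11}$$

Delete $v$ and its neighbors from $\Gamma$, and let $D$ be a connected component of what remains. Let $S$ be the set of vertices outside $D$ that have a neighbor in $D$. All vertices of $S$ are neighbors of $v$.

Every clique of $\Gamma-v$ either consists of neighbors of $v$ or lies in one of the sets $D\cup S$. We may therefore define $r$ on each component $D$ separately. This takes three steps.

*Step 1: $S$ is a clique with at most one signed vertex.* Otherwise, $S$ contains two distinct vertices that are nonadjacent or are both signed. Join them by a path that is shortest among those with nonempty interior contained in $D$. Together with $v$, this path is an obstruction of type (I).

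*Step 2: there is a positive semidefinite form $P$ on $\mathbb R^{D\cup S}$ such that $P=Q$ on $\mathbb R^S$, and $P(y)\le Q(y)$ for every $y\in K_{D\cup S}$ supported on a clique.*

By induction, the restriction of $Q$ to $D\cup S$ has a completion $Q'$. Write $y=(y',y'')$, where $y'$ collects the free variables and $y''$ the signed ones, and write

$$Q'(y)=y'^TBy'+2y'^TMy''+y''^TGy''.$$

Since $Q'\ge0$ on $K_{D\cup S}$, the matrix $B$ is positive semidefinite and the columns of $M$ lie in its range. With the pseudoinverse $B^+$, we obtain $Q'=P_1+R$, where

$$P_1(y)=(y'+B^+My'')^TB\,(y'+B^+My''),\qquad R(y)=y''^T(G-M^TB^+M)\,y''.$$

The form $P_1$ is positive semidefinite. The form $R$ is nonnegative for $y''\ge0$, being the minimum of $Q'$ over $y'$. Recall that $Q'=Q$ on vectors supported on a clique, and in particular on $\mathbb R^S$.

If $S$ has no signed vertex, take $P=P_1$.

Otherwise, let $t$ be the signed vertex of $S$. Let $U$ be the component of $t$ in the subgraph induced by the signed vertices of $D\cup S$. The only neighbor of $v$ in $U$ is $t$. Since there is no obstruction of type (II), $U$ contains no odd cycle of length at least five.

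Apply Proposition 3.3 to the restriction of $R$ to $U$, and extend the resulting matrix $P_2$ by zeros. The signed vertices of any clique in $D\cup S$ lie either all in $U$ or all outside $U$. In both cases, $P_2(y)\le R(y)$ for $y\in K_{D\cup S}$ supported on that clique. On $\mathbb R^S$, both $P_2$ and $R$ equal $R_{tt}y_t^2$. Hence $P=P_1+P_2$ has the required properties.

*Step 3: extension of $r$.* By Step 1 and (11), $r^2\le Q$ on $K_S$. Since $S$ has at most one signed vertex, $K_S\cup(-K_S)=\mathbb R^S$. Hence $|r|\le\sqrt P$ on all of $\mathbb R^S$.

The function $\sqrt P$ is a seminorm on $\mathbb R^{D\cup S}$. By the Hahn–Banach theorem, $r$ extends from $\mathbb R^S$ to a linear form on $\mathbb R^{D\cup S}$ with $r^2\le P$. By Step 2, $Q-r^2$ is nonnegative at every vector of $K_{D\cup S}$ supported on a clique. This establishes (10). □

When all vertices are free, having no obstruction means being chordal, and we recover the theorem of [13]. When all are signed, there are no obstructions, and we recover the theorem of [14].

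We return to problem (1). Let $\Gamma(x^*)$ be the graph on $W=A\setminus A_1$ in which distinct vertices $i$ and $j$ are adjacent when $\{i,j\}\notin E$. Its signed vertices are those in $N$. Thus two factors are adjacent when no product constraint prevents them from being nonzero together.

**Theorem 3.4** *Suppose that the gradients $\nabla h_k(x^*)$, $k=1,\dots,m$, and $a_i$, $i\in A$, are linearly independent. Then Guignard's condition holds at $x^*$. Moreover, $x^*$ has the strong second-order property if and only if $\Gamma(x^*)$ has no obstruction.*

*Proof* The factors have constant rank. The functions $y_i=a_i^Td$, $i\in W$, are linearly independent on the subspace

$$\{d:\nabla h(x^*)^Td=0,\ a_i^Td=0\ (i\in A_1)\}.$$

Complete them to a system of linear coordinates on this subspace. For each new coordinate, add to $\Gamma(x^*)$ a free vertex adjacent to all the others. This creates no obstruction.

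In these coordinates, $L$ is the cone of the enlarged graph, and $L_0$ consists of its vectors supported on cliques. In particular, $L$ is generated by elements of $L_0$. Guignard's condition follows from Proposition 3.1(i).

Suppose that there is no obstruction, and let $x^*$ be a local minimizer. Choose a KKT multiplier. By (5), $C$ is the cone of the induced subgraph obtained by deleting the vertices with $\mu_i>0$. By Proposition 3.1, the Hessian form of the Lagrangian is nonnegative at the vectors of $C$ supported on cliques.

Theorem 3.3 gives a completion of this form. The completion changes only the coefficients of the monomials $y_iy_j$ with $i,j$ nonadjacent, and such pairs belong to $E_0$. By (6), these changes are obtained by modifying the multipliers $\nu_{ij}$. The new multiplier satisfies SSONC.

Conversely, suppose that there is an obstruction. By Theorem 3.3, some $\Gamma(x^*)$-nonnegative form $Q$ has no completion. Define

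$$f(x)=Q\big((g_i(x))_{i\in W}\big).$$

For $x\in\Omega$, the argument of $Q$ lies in $K_W$ and is supported on a clique. Hence $x^*$ minimizes $f$ on $\Omega$.

Since $\nabla f(x^*)=0$, we have $C=L$, and the map $d\mapsto y=(a_i^Td)_{i\in W}$ sends $C$ onto $K_W$. Formula (7) gives $\sigma(d)=2Q(y)$. By (6), a multiplier satisfying SSONC would make

$$Q(y)+\sum_{\{i,j\}\in E_0,\ i,j\in W}\nu_{ij}y_iy_j$$

a completion of $Q$. No such multiplier exists. □

For disjoint pairs, as in the usual formulations, the answer is particularly short.

**Corollary 3.1** *Assume the hypothesis of Theorem 3.4, and let the pairs in $E$ be disjoint. Then $x^*$ has the strong second-order property if and only if one of the following holds:*

(i) *Both factors of every biactive pair are signed.*

(ii) *There is exactly one biactive pair, and at most one signed index of $A\setminus A_1$ lies outside it.*

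*Proof* In case (i), every free vertex is adjacent to all the others, so there is no obstruction.

Otherwise, let $\{v,w\}$ be a biactive pair with $v$ free. If (ii) fails, there are two further vertices $s_1,s_2$ that form a pair or are both signed. Then $v,s_1,w,s_2$ is an obstruction of type (I).

If (ii) holds, there are at most two signed vertices, which excludes type (II). The only nonadjacent pair is $\{v,w\}$. An obstruction of type (I) would thus have $k=3$ and two signed vertices outside that pair, which is impossible. □

*Remark 3.3* The signs in (4) matter. Consider the following systems at the origin.

- For $x,y\in\mathbb R^k$ with $x\ge0$, $y\ge0$ and $x_iy_i=0$ for all $i$, the strong second-order property holds for every $k$.
- If the constraint $x\ge0$ is removed, it holds only for $k=1$.
- For a free scalar $x$, with $y_0,\dots,y_k\ge0$ and $xy_j=0$ for $j=1,\dots,k$, it holds exactly when $k\le3$. For $k\ge 4$, the obstruction is of type (II).

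*Remark 3.4* Under the hypothesis of Theorem 3.4, the subspace used in WSONC is obtained by setting all signed coordinates of $L$ to zero. The same proof therefore shows that WSONC holds with some multiplier, for every objective minimized at $x^*$, exactly when the free vertices induce a chordal subgraph. All the systems in Remark 3.3 pass this test. Hence the weak and the strong qualifications differ for product constraints, even with linearly independent factors.

## 4 Conclusions

Product constraints usually violate the known strong second-order constraint qualifications, because many linearized directions are not tangent to the feasible set. The multipliers of the biactive products can compensate for this. For nonnegative factors of constant rank, they do so for every objective exactly when Guignard's condition holds. For linearly independent factors, signed or free, they do so exactly when the associated graph has no obstruction.

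Two cases are not settled here. The first is that of free factors with dependent gradients. The second is that of inequalities $g_ig_j\le0$ with a free factor, as in problems with vanishing constraints, where the multipliers of the products have a prescribed sign.

## References

1. Andreani, R., Echagüe, C.E., Schuverdt, M.L.: Constant-rank condition and second-order constraint qualification. J. Optim. Theory Appl. **146**, 255–266 (2010)
2. Burdakov, O.P., Kanzow, C., Schwartz, A.: Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. SIAM J. Optim. **26**, 397–425 (2016)
3. Guignard, M.: Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space. SIAM J. Control **7**, 232–241 (1969)
4. Gould, F.J., Tolle, J.W.: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
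5. Arutyunov, A.V.: Perturbations of extremum problems with constraints and necessary optimality conditions. J. Sov. Math. **54**, 1342–1400 (1991)
6. Janin, R.: Directional derivative of the marginal function in nonlinear programming. Math. Program. Stud. **21**, 110–126 (1984)
7. Minchenko, L., Stakhovski, S.: Parametric nonlinear programming problems under the relaxed constant rank condition. SIAM J. Optim. **21**, 314–332 (2011)
8. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
9. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
10. Guo, L., Lin, G.-H., Ye, J.J.: Second-order optimality conditions for mathematical programs with equilibrium constraints. J. Optim. Theory Appl. **158**, 33–64 (2013)
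11. Gfrerer, H.: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. SIAM J. Optim. **24**, 898–931 (2014)
12. Chen, J., Liu, L., Lv, Y., Zhao, K.: Second-order necessary conditions, constraint qualifications and exact penalty for mathematical programs with switching constraints. arXiv:2407.17285 (2024)
13. Grone, R., Johnson, C.R., Sá, E.M., Wolkowicz, H.: Positive definite completions of partial Hermitian matrices. Linear Algebra Appl. **58**, 109–124 (1984)
14. Hogben, L., Johnson, C.R., Reams, R.: The copositive completion problem. Linear Algebra Appl. **408**, 207–211 (2005)
15. Anitescu, M., Tseng, P., Wright, S.J.: Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. Math. Program. **110**, 337–371 (2007)
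16. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533–540 (1965)
17. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
18. Pang, J.-S., Fukushima, M.: Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints. Comput. Optim. Appl. **13**, 111–136 (1999)
19. Flegel, M.L., Kanzow, C.: On the Guignard constraint qualification for mathematical programs with equilibrium constraints. Optimization **54**, 517–534 (2005)
20. Kogan, N., Berman, A.: Characterization of completely positive graphs. Discrete Math. **114**, 297–304 (1993)
21. Shaked-Monderer, N., Berman, A., Dür, M., Kannan, M.R.: SPN completable graphs. Linear Algebra Appl. **498**, 58–73 (2016)
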